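# Partially entangled pure states are universal for zero-error source-channel coding, up to constant overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob hold unlimited copies of one pure entangled state, fixed before they learn which source and channel they must work with. We ask how much they lose in zero-error source-channel coding against parties who may pick any finite-dimensional shared state to suit the problem. The loss is governed by the ratio $\gamma$ of the two largest distinct Schmidt probabilities of their state.

If the state is not maximally entangled, one extra noiseless quantum message of dimension $\lfloor\sqrt\gamma\rfloor+2$ makes up the loss, for every source and every channel. Indeed, with such a message, sufficiently many copies can be converted exactly into any finite-dimensional bipartite pure state. Conversely, a side channel that makes up the loss in every problem has Lovász number at least $\gamma$, so dimension $\sqrt\gamma$ is necessary. For a maximally entangled state no such side channel exists.

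The extra message can be replaced by a number of extra channel uses independent of the block length. Hence each partially entangled pure state attains the entanglement assisted zero-error capacity of every finite-dimensional quantum channel, and the entanglement assisted cost rate of every source over that channel.

## I. Introduction

We study zero-error source-channel coding when the shared entangled state is prescribed. In Stahlke's formulation [1], a source and a channel are described by non-commutative graphs $S$ and $T$, and a zero-error protocol is a homomorphism $S\to T$. A shared pure state with reduced operator $\Lambda$ becomes part of the source. Entanglement assisted coding is then possible when $S\otimes\Lambda\to T$ for some $\Lambda$.

This definition lets $\Lambda$ depend on the source, the channel and the block length. The freedom matters: some of the channels $Q_n\otimes\Lambda$ in [1] carry $\log n$ qubits with the right state, and nothing in one use with a maximally entangled one. We ask whether there is a state that can be stocked in advance. Suppose Alice and Bob have as many copies as they like of a single state $\Omega$. What must be added to their channel so that they can solve every problem that is solvable with some finite-dimensional state?

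Call a pure state *partially entangled* if its nonzero Schmidt probabilities are not all equal, and let $\gamma$ be the ratio of the two largest distinct ones. We show that a fixed noiseless side channel is enough for such a state. The least sufficient dimension $d$ of a quantum side channel, and the least sufficient alphabet size $q$ of a classical one, satisfy

$$\sqrt\gamma\le d\le\sqrt\gamma+2,\qquad \gamma\le q\le(\sqrt\gamma+2)^2. \tag{1}$$

For example, copies of $\sqrt{0.6}\,|00\rangle+\sqrt{0.4}\,|11\rangle$ and one transmitted qutrit, or three transmitted bits, replace any finite-dimensional shared state with no error at all. For maximally entangled states, no fixed side channel is sufficient.

A noisy channel can also supply its own side channel. If it can carry a zero-error bit with some entanglement, then several uses of it can carry one with copies of any entangled pure state. It follows that each partially entangled pure state attains all entanglement assisted zero-error capacities and cost rates.

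In Section II we recall non-commutative graphs and set up the problem. In Section III we prove the conversion theorem behind the upper bounds in (1). In Section IV we prove the lower bounds, for arbitrary side channels. In Section V we treat block coding. Section VI lists open questions, and the Appendix proves an estimate on binomial coefficients.

### A. Relation to prior work

Entanglement assisted zero-error coding was developed for classical channels in [4], for classical sources in [5], and for quantum channels in [2], [3]. Stahlke [1] showed that maximally entangled states can be suboptimal for one use of a quantum channel. Mančinska [6] recently did the same for a classical channel. Our lower bound uses Stahlke's family of channels. It extends his separation from maximally entangled states to copies of any fixed pure state, and it allows a side channel. We know of no earlier result showing that a fixed state attains the entanglement assisted zero-error capacity of all channels, or even of all classical channels.

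The closest positive result is due to Coudron and Harrow [7]. They show that EPR pairs can replace arbitrary entanglement in quantum communication complexity, at the price of an error $\varepsilon$ and a factor $O(1/\varepsilon)$ in communication, plus a term depending only on $\varepsilon$. Starting from a partially entangled state, we need only an additive constant and introduce no error. Our Lemma 5 is a one-way variant of their conversion between states whose logarithmic spectra are close in the $\ell_\infty$ earth mover's distance. Its classical version is related to the spectral tetris construction of frames [14].

Preparing $n$ copies of a partially entangled state from EPR pairs takes communication of order at least $\sqrt n$, even when a small error is allowed [8], [9]. Embezzling states [10] remove the communication but leave an error, which is fatal here. Ao, Philip and Streltsov [11] determine which asymptotic conversions are possible with vanishing error and no communication. They find an obstruction in the group generated by the Schmidt ratios, under which no two-qubit state is universal, and ask how much communication overcomes it. Theorem 9 shows that, for a partially entangled initial state and an unrestricted number of copies, a constant amount suffices and the conversion can be exact.

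The communication needed for an exact conversion between two given states is studied by Daftuar and Hayden [12]. Viesti and Streltsov [13] treat the same problem with a catalyst chosen for the pair. We use no catalyst, and our message size does not depend on the target.

## II. Non-commutative graphs and shared states

All Hilbert spaces are finite dimensional and logarithms are base 2. Tensor factors are reordered without comment.

We recall the framework of [1]. A *non-commutative graph* is a subspace $S\subseteq\mathcal L(A)$ with $S=S^\dagger$. For $T\subseteq\mathcal L(B)$, we write $S\to T$ if there are a space $C$ and an isometry $J:A\to B\otimes C$ with

$$JSJ^\dagger\subseteq T\otimes\mathcal L(C).$$

In [1] both graphs are trace-free. We use the same definition without that restriction.

A channel with Kraus operators $N_i$ has distinguishability graph $T=\operatorname{span}\{N_i^\dagger N_j\}^\perp$, and every trace-free graph arises this way [3]. A source with characteristic graph $S$ can be sent through the channel with zero error exactly when $S\to T$ [1].

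Let $K_n$ denote the $n\times n$ matrices with zero diagonal, and $Q_n$ those with zero trace. As sources, they describe a classical message with $n$ values and a quantum message of dimension $n$. As channels, they describe noiseless transmission of those messages. Parallel channels combine by the disjunctive product

$$T*T'=T\otimes\mathcal L(B')+\mathcal L(B)\otimes T'.$$

In particular $K_a*K_b=K_{ab}$.

**Proposition 1.** *For non-commutative graphs the following hold.*

1. *The relation $\to$ is transitive, and $S\subseteq T$ implies $S\to T$.*
2. *If $S\to T$ and $S'\to T'$, then $S\otimes S'\to T\otimes T'$ and $S*S'\to T*T'$.*
3. *$S\otimes(R*W)\subseteq(S\otimes R)*W$.*

*Proof.* For the first two items, compose or tensor the isometries. The third follows by expanding both sides. ∎

We identify a shared pure state with Alice's reduced operator $\Lambda\succ0$, restricted to its support. Its normalization plays no role. Following [1], write $S\xrightarrow{*}T$ if $S\otimes\Lambda\to T$ for some $\Lambda\succ0$.

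**Definition 2.** Let $\Omega\succ0$.

1. We write $S\xrightarrow{\Omega}T$ if $S\otimes\Omega^{\otimes N}\to T$ for some $N\ge0$.
2. A trace-free graph $W$ is a *sufficient side channel* for $\Omega$ if $S\xrightarrow{*}T$ implies $S\xrightarrow{\Omega}T*W$, for all trace-free $S$ and $T$.
3. The *gap* $\gamma(\Omega)$ is the largest eigenvalue of $\Omega$ divided by the next largest distinct eigenvalue. We set $\gamma(\Omega)=\infty$ if $\Omega$ is a multiple of the identity.

Thus $\gamma(\Omega)>1$, and the gap is finite exactly for partially entangled states. Its logarithm is the spacing of the two lowest levels of the entanglement spectrum [15]. We have $\gamma(\Omega^{\otimes N})=\gamma(\Omega)$ for $N\ge1$. By Proposition 1, the relation $\xrightarrow{\Omega}$ is transitive and respects disjunctive products.

Conversion of one shared state into another can also be written as a homomorphism.

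**Definition 3.** For $\Xi,\Lambda\succ0$ and a trace-free graph $W\subseteq\mathcal L(D)$, we say that $\Xi$ *yields* $\Lambda$ *over* $W$ if $\mathbb C\Xi\to(\mathbb C\Lambda)*W$.

Suppose $\Lambda$ acts on $B$. For noiseless $W$, the definition asks for an isometry $J$ into $B\otimes D\otimes C$ such that

$$\operatorname{Tr}_D(J\Xi J^\dagger)\in\Lambda\otimes\mathcal L(C)\qquad\text{if }W=Q_d, \tag{2}$$

$$\langle x|_D\,J\Xi J^\dagger\,|x\rangle_D\in\Lambda\otimes\mathcal L(C)\ \text{ for all }x\qquad\text{if }W=K_q. \tag{3}$$

Operationally, Alice applies $J$ and sends $D$. Bob then holds a purification of her state on $B\otimes C$, conditioned on $x$ in the classical case. That state is a product with factor $\Lambda$. By uniqueness of purifications, a local isometry lets him extract the target state exactly.

**Proposition 4.** *Fix $W$.*

1. *The operators that yield $\Lambda$ are closed under positive scaling, unitary equivalence and direct sums.*
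2. *If $\Xi$ yields $\Lambda\otimes\Lambda'$, then $\Xi$ yields $\Lambda$.*
3. *If $\Xi$ yields $\Lambda$ and $S\otimes\Lambda\to T$, then $S\otimes\Xi\to T*W$.*

*Proof.* Scaling and unitary equivalence are immediate. For a direct sum, use $J_1\oplus J_2$ with $C=C_1\oplus C_2$. For the second item, absorb the space of $\Lambda'$ into $C$. For the third, Proposition 1 gives

$$S\otimes\Xi\to S\otimes\big((\mathbb C\Lambda)*W\big)\subseteq(S\otimes\Lambda)*W\to T*W. \qquad ∎$$

## III. Exact conversion with a short message

Throughout this section fix $1<\gamma<\infty$ and put $\theta=1/\gamma$. Fix also integers $h,k\ge2$ with

$$(h-1)(k-1)>\gamma. \tag{4}$$

The side channel $W$ is either $K_{hk}$ or, if $h=k$, the graph $Q_h$. "Yields" always means "yields over $W$".

We will cut the spectrum of $\Omega^{\otimes N}$ into pieces, each of which yields the target. Since no error is allowed, the pieces must include every eigenvalue, however atypical.

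For $X\succ0$ with eigenvalues $x_0\ge x_1\ge\cdots$, listed with multiplicity, divide $[0,1)$ into consecutive half-open intervals of lengths $x_j/\operatorname{Tr}X$. The *profile* $f_X$ is the nonincreasing function equal to $x_j$ on the $j$th interval. It satisfies $f_{cX\otimes I_m}=cf_X$ for $c>0$.

**Lemma 5.** *Let $\operatorname{Tr}\Xi=h\operatorname{Tr}\Lambda$. Suppose that $f_\Xi\le(h-1)f_\Lambda$ everywhere, and that $f_\Lambda\le(k-1)f_\Xi$ outside the last interval of $\Xi$. Then $\Xi$ yields $\Lambda$.*

*Proof.* Let $b_j$ be the eigenvalues of $\Xi$, with intervals $B_j$. Let $a_i$ be those of $\Lambda\otimes I_h$, with intervals $A_i$. Index the latter so that $i\bmod h$ labels the basis of the factor $I_h$. Put

$$w_{ij}=|A_i\cap B_j|\operatorname{Tr}\Xi,\qquad\text{so that}\qquad \sum_jw_{ij}=a_i,\quad\sum_iw_{ij}=b_j.$$

For fixed $j$, the indices $i$ with $w_{ij}>0$ are consecutive, and there are at most $h$ of them. Otherwise $B_j$ would contain $h-1$ whole intervals $A_i$, each with $a_i\ge b_j/(h-1)$, as well as parts of two more. In the same way, for fixed $i$ there are at most $k$ indices $j$ with $w_{ij}>0$, and they are consecutive. The exception in the hypothesis does no harm, since an interval $B_j$ lying between two others is not the last.

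For $W=Q_h$, where $h=k$, define

$$J|j\rangle=\sum_i\sqrt{w_{ij}/b_j}\;|i\rangle\otimes|i+j\bmod h\rangle_D.$$

For $W=K_{hk}$, let $\zeta$ be a primitive $k$th root of unity and define

$$J|j\rangle=\sum_i\sum_{y=0}^{k-1}\sqrt{w_{ij}/(kb_j)}\;\zeta^{jy}\,|i\rangle\otimes|i\bmod h,\;y\rangle_D.$$

In both cases $\langle j'|J^\dagger J|j\rangle$ equals $\sum_i\sqrt{w_{ij}w_{ij'}/(b_jb_{j'})}$ if $j\equiv j'\pmod k$, and vanishes otherwise. A nonzero summand requires $|j-j'|<k$. Hence $J$ is an isometry.

Similarly, $w_{ij}w_{i'j}>0$ and $i\equiv i'\pmod h$ force $i=i'$. In the quantum case this gives

$$\operatorname{Tr}_D(J\Xi J^\dagger)=\sum_ia_i|i\rangle\langle i|=\Lambda\otimes I_h.$$

In the classical case it gives

$$\langle x,y|J\Xi J^\dagger|x,y\rangle=\frac1k\sum_{i\equiv x\ (\mathrm{mod}\ h)}a_i|i\rangle\langle i|=\frac1k\,\Lambda\otimes|x\rangle\langle x|.$$

These are (2) and (3), with $C=\mathbb C^h$. ∎

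The next lemma assigns to each target a pattern of multiplicities on the powers of $\theta$. Any sufficiently large approximate copy of the pattern yields the target exactly, even with some stray eigenvalues added.

**Lemma 6.** *For every $\Lambda\succ0$ there are an integer $\ell\ge1$ and positive numbers $e_0,\dots,e_\ell,\varepsilon$ with the following property. Let $\kappa\ge1/\varepsilon$ and*

$$\Xi=E\oplus\bigoplus_{t=0}^{\ell}\theta^tI_{n_t},\qquad |n_t-\kappa e_t|\le\varepsilon\kappa.$$

*Suppose that $E\succ0$, which may be absent, has dimension at most $\varepsilon\kappa$, norm at most $\gamma$, and at most one eigenvalue (counting multiplicity) below $\theta^{\ell+1}$. Then $\Xi$ yields $\Lambda$.*

*Proof.* We first enlarge the target. Scale it so that $\|\Lambda\|=1$, let $\lambda$ be its least eigenvalue, and choose $L\ge1$ with $\theta^L\le\lambda$. By Proposition 4 we may replace $\Lambda$ by its tensor product with

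$$\operatorname{diag}\big(1,\theta,\dots,\theta^L,\ \theta^{L+1}/\lambda,\dots,\theta^{2L}/\lambda\big).$$

These entries lie in $[\theta^{2L}/\lambda,1]$. With $\ell=2L-1$, the spectrum of the new $\Lambda$ therefore lies in $[\theta^{\ell+1},1]$, and it contains $\theta^t$ for every $0\le t\le\ell+1$.

Put $y_0=0$ and $y_{\ell+1}=1$. For $1\le t\le\ell$, let $y_t$ be the midpoint of the interval on which $f_\Lambda=\theta^t$. Choose $\delta>0$ so that

$$f_\Lambda=\theta^t\quad\text{on}\quad U_t=[0,1)\cap[y_t-\delta,y_t+\delta],\qquad 0\le t\le\ell+1.$$

The sets $U_t$ are disjoint. Together with the intervals $V_t=[y_t+\delta,y_{t+1}-\delta]$, for $0\le t\le\ell$, they cover $[0,1)$. Define

$$e_t=\theta^{-t}(y_{t+1}-y_t).$$

Now let $\Xi$ be as in the statement. Its block $\theta^tI_{n_t}$ has trace $\kappa(y_{t+1}-y_t+O(\varepsilon))$, and $\operatorname{Tr}E\le\gamma\varepsilon\kappa$. Here implied constants depend only on $\Lambda$ and $\gamma$. Thus $\operatorname{Tr}\Xi=\kappa(1+O(\varepsilon))$. For $0\le t\le\ell$, the set on which $f_\Xi=\theta^t$ is an interval with endpoints $y_t+O(\varepsilon)$ and $y_{t+1}+O(\varepsilon)$. For small enough $\varepsilon$ it contains $V_t$.

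We claim that

$$f_\Lambda\le f_\Xi\le\gamma f_\Lambda, \tag{5}$$

except that the first inequality may fail on the last interval of $\Xi$. On $V_t$ this holds because $f_\Xi=\theta^t$ and $\theta^{t+1}\le f_\Lambda\le\theta^t$. On $U_t$ it says that $\theta^t\le f_\Xi\le\theta^{t-1}$. Monotonicity and the values on the neighboring intervals give the lower bound for $t\le\ell$ and the upper bound for $t\ge1$. The two remaining bounds follow from the assumptions on the eigenvalues of $E$.

By (4), the interval $[\gamma/(h-1),\,k-1]$ has positive length. If $\varepsilon$ is small, then $\operatorname{Tr}\Xi$ is large, so there is a positive integer $m$ for which

$$c=\frac{\operatorname{Tr}\Xi}{hm\operatorname{Tr}\Lambda}$$

lies in this interval. By (5), Lemma 5 applies to $\Xi$ and $c\Lambda\otimes I_m$. Proposition 4 then shows that $\Xi$ yields $\Lambda$. ∎

When $\Omega$ has two distinct eigenvalues, the multiplicities in its tensor powers are binomial. Such a sequence can be tiled, with small relative error, by translates of any fixed positive pattern. The weights of the translates are given by a harmonic mean. The proof is in the Appendix.

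**Lemma 7.** *Fix positive numbers $e_0,\dots,e_\ell$ and positive integers $g_0,g_1$. Put $\mu_s=\binom ns g_0^{n-s}g_1^s$, and*

$$\kappa_u=\Big(\sum_{t=0}^{\ell}\frac{e_t}{\mu_{u+t}}\Big)^{-1}\qquad(1\le u\le n-1-\ell),$$

*with $\kappa_u=0$ for all other $u$. As $n\to\infty$,*

$$\sum_{t=0}^{\ell}e_t\kappa_{s-t}=(1+o(1))\,\mu_s\qquad\text{uniformly for }1\le s\le n-1. \tag{6}$$

*Moreover, the least nonzero $\kappa_u$ tends to infinity, $\mu_0=o(\kappa_1)$, and $\mu_n=o(\kappa_{n-1-\ell})$.*

**Proposition 8.** *Let $\Omega_0=I_{g_0}\oplus\theta I_{g_1}$ with $g_0,g_1\ge1$, and let $\Lambda\succ0$. There is an $n_0$ such that, for all $n\ge n_0$ and all $z\in(0,1]$, both $\Omega_0^{\otimes n}$ and $\Omega_0^{\otimes n}\oplus(z)$ yield $\Lambda$.*

*Proof.* Take $\ell,e_t,\varepsilon$ from Lemma 6, and $\mu_s,\kappa_u$ from Lemma 7. The eigenvalue $\theta^s$ of $\Omega_0^{\otimes n}$ has multiplicity $\mu_s$.

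For each $1\le s\le n-1$, divide $\mu_s$ among the pairs $(u,t)$ with $u+t=s$, in proportion to $e_t\kappa_u$. Round each share up or down to an integer $n_{u,t}$, preserving the total. By Lemma 7,

$$n_{u,t}=(e_t+o(1))\,\kappa_u$$

uniformly for $1\le u\le n-1-\ell$ and $0\le t\le\ell$.

The eigenvalues $1$ and $\theta^n$ go into the first and last pieces. Put $E_1=\gamma I_{\mu_0}$ and $E_{n-1-\ell}=\theta^{\ell+1}I_{\mu_n}$, and let every other $E_u$ be absent. Then, up to unitary equivalence,

$$\Omega_0^{\otimes n}=\bigoplus_{u=1}^{n-1-\ell}\theta^u\Big(E_u\oplus\bigoplus_{t=0}^{\ell}\theta^tI_{n_{u,t}}\Big).$$

To include $z$, append the eigenvalue $\gamma z$ to $E_1$. For large $n$, independently of $z$, each operator in parentheses satisfies the hypotheses of Lemma 6 with $\kappa=\kappa_u$. Proposition 4 completes the proof. ∎

The spare eigenvalue $z$ lets us handle a general state at a cost set by its top two eigenvalues alone.

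**Theorem 9.** *Let $\Omega\succ0$ have finite gap $\gamma$, and let $h,k\ge2$ satisfy (4). For every $\Lambda\succ0$ and all sufficiently large $N$, the operator $\Omega^{\otimes N}$ yields $\Lambda$ over $K_{hk}$. If $h=k$, it also yields $\Lambda$ over $Q_h$.*

*Proof.* Scale so that $\|\Omega\|=1$, and label an eigenbasis by $r$ letters. Call a letter *high* if its eigenvalue is $1$ or $\theta$, and *low* otherwise. Let $\Omega_0$ be the restriction of $\Omega$ to the high letters. Take $n_0\ge1$ from Proposition 8, and let $N\ge n_0+r^{n_0}$.

An eigenbasis of $\Omega^{\otimes N}$ is labeled by strings of length $N$. Group the strings into classes by specifying the set $P$ of positions holding high letters, together with the low letters outside $P$. On a class, $\Omega^{\otimes N}$ restricts to $c\,\Omega_0^{\otimes|P|}$, where $c$ is the product of the eigenvalues of those low letters. Thus each class with $|P|\ge n_0$ yields $\Lambda$.

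Call the strings with fewer than $n_0$ high letters *leftover*. Join a leftover string to a class with $|P|=n_0$ if it agrees with that class outside $P$. A leftover string with $j$ high letters has

$$\binom{N-j}{n_0-j}\ge N-j\ge r^{n_0}$$

neighbors, while each class has at most $r^{n_0}$ neighbors. By Hall's theorem, the leftover strings can be assigned to distinct neighboring classes.

A string assigned to the class $c\,\Omega_0^{\otimes n_0}$ has eigenvalue $cz$ with $0<z\le1$. By Proposition 8, the class still yields $\Lambda$ after this string is added. We have written $\Omega^{\otimes N}$ as a direct sum of operators that yield $\Lambda$, so Proposition 4 applies. ∎

**Theorem 10.** *Let $\Omega\succ0$ have finite gap $\gamma$. Then $Q_d$ is a sufficient side channel for $\Omega$ whenever $d>\sqrt\gamma+1$. Likewise, $K_{hk}$ is sufficient whenever $h,k\ge2$ and $(h-1)(k-1)>\gamma$.*

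*Proof.* Suppose $S\otimes\Lambda\to T$. Apply Theorem 9 to $\Lambda$, with $h=k=d$ in the quantum case, and then the third item of Proposition 4. ∎

Three special cases are worth recording.

- *A small gap.* If $\gamma<4$, one qutrit is sufficient. If $\gamma<2$, a classical message with six values is sufficient. In general, taking $k=2$ shows that $K_q$ is sufficient for $q=2\lfloor\gamma\rfloor+4$.

- *Chromatic numbers.* Let $\chi_*(S)$ and $\chi_\Omega(S)$ be the least $n$ with $S\xrightarrow{*}K_n$ and $S\xrightarrow{\Omega}K_n$, respectively. For every trace-free graph, and so for every loop-free classical graph,
$$\chi_*(S)\le\chi_\Omega(S)\le(2\lfloor\gamma\rfloor+4)\,\chi_*(S).$$

- *Communication complexity.* The conversion does not depend on the parties' inputs. Any two-party protocol with a finite-dimensional shared state can therefore be run from copies of $\Omega$, after an initial message of $\lceil\log(2\gamma+4)\rceil$ bits from Alice. Its output distribution is unchanged.

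## IV. The gap bounds $\overline\vartheta$ of the side channel

We now show that the side channels of Theorem 10 are close to optimal. The bound is stated using the Lovász number of [2], in the notation of [1]. For a trace-free graph $W\subseteq\mathcal L(D)$,

$$\overline\vartheta(W)=\min\big\{\|\operatorname{Tr}_DY\|:\ Y\in W^\perp\otimes\mathcal L(D'),\ Y\succeq|\Phi\rangle\langle\Phi|\big\}, \tag{7}$$

where $D'$ is a copy of $D$ and $|\Phi\rangle=\sum_i|i\rangle|i\rangle$. It satisfies $\overline\vartheta(K_q)=q$ and $\overline\vartheta(Q_d)=d^2$ [1], [2].

**Theorem 11.** *Let $W$ be a trace-free graph, $1<\gamma\le\infty$, and $M\ge2$ an integer, with*

$$\overline\vartheta(W)\Big(1+\frac{M-1}{\gamma}\Big)<M. \tag{8}$$

*There is a $\Lambda\succ0$ such that, for every $n$ and every $\Xi\succ0$ with $\gamma(\Xi)\ge\gamma$,*

$$K_M\otimes\Xi\not\to(Q_n\otimes\Lambda)*W.$$

*Proof.* Put $\nu=\overline\vartheta(W)$, take $Y$ optimal in (7), and define a map on $\mathcal L(D)$ by

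$$\Psi(X)=\big(\operatorname{Tr}_D[(X\otimes I)Y]\big)^{\mathsf T}.$$

This formula gives a completely positive map for any positive semidefinite $Y$, and gives the identity for $Y=|\Phi\rangle\langle\Phi|$. The constraints in (7) therefore show that

$$\Psi-\mathrm{id}\ \text{ is completely positive},\qquad\Psi(W)=0,\qquad\Psi(I)\preceq\nu I.$$

We extend $\Psi$ by the identity on other tensor factors. It has at most $c=(\dim D)^2$ Kraus operators, so it multiplies ranks by at most $c$.

Put

$$\alpha=1-\frac\nu M,\qquad\alpha'=\frac{\nu(M-1)}{M\gamma}.$$

By (8), $\alpha>\alpha'\ge0$. Choose $\beta\in(0,1)$ with $\beta\alpha>\alpha'$, and then $L$ with $\beta^L\nu<\alpha$. Define

$$\Lambda=\bigoplus_{j=0}^{L}\beta^jI_{(c+1)^j}.$$

Suppose that an isometry $J$ gives a homomorphism $K_M\otimes\Xi\to(Q_n\otimes\Lambda)*W$. Scale so that $\|\Xi\|=1$. Let $\Pi$ project onto the top eigenspace of $\Xi$, and let $p$ be its rank. Then $\Pi\preceq\Xi\preceq\Pi+I/\gamma$.

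Let $|v\rangle=M^{-1/2}\sum_i|i\rangle$ and $Z=|v\rangle\langle v|-I/M$. We have $Z\in K_M$ and $Z\preceq(1-1/M)|v\rangle\langle v|$, and so

$$|v\rangle\langle v|\otimes\Pi-\frac1MI\ \preceq\ Z\otimes\Xi\ \preceq\ |v\rangle\langle v|\otimes\Pi+\frac{M-1}{M\gamma}I.$$

Define $X=\Psi\big(J(Z\otimes\Xi)J^\dagger\big)$, and let $P=J(|v\rangle\langle v|\otimes\Pi)J^\dagger$, a projector of rank $p$. Using $JJ^\dagger\preceq I$ and the properties of $\Psi$, we obtain

$$P-\alpha''I\ \preceq\ X\ \preceq\ \Psi(P)+\alpha'I,\qquad\text{where }\alpha''=\nu/M=1-\alpha.$$

Thus $X$ has at least $p$ eigenvalues that are at least $\alpha$. It has at most $cp$ eigenvalues greater than $\alpha'$. Also $X\preceq\nu I$, because $Z\otimes\Xi\preceq I$.

On the other hand, $J$ is a homomorphism and $\Psi$ annihilates $W$. Hence $X=\Lambda\otimes H$ for a Hermitian operator $H$. Each eigenvalue $y$ of $H$ satisfies $y\le\nu$, and it contributes $\beta^jy$ to the spectrum of $X$ with multiplicity $(c+1)^j$.

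If $\beta^jy\ge\alpha$, then $j<L$ by the choice of $L$. The next contribution, $\beta^{j+1}y$, is greater than $\alpha'$ and has $c+1$ times the multiplicity. Summing over these pairs $(j,y)$ shows that $X$ has at least $(c+1)p$ eigenvalues greater than $\alpha'$. This is a contradiction. ∎

**Corollary 12.** *Let $\Omega\succ0$ and $\gamma=\gamma(\Omega)$.*

1. *Every sufficient side channel $W$ for $\Omega$ has $\overline\vartheta(W)\ge\gamma$.*
2. *A sufficient side channel exists if and only if $\Omega$ is partially entangled. In that case the smallest sufficient $Q_d$ and $K_q$ satisfy (1).*
3. *For every $n$ there is a channel whose single use carries an $n$-dimensional quantum state with suitable entanglement, but cannot carry one zero-error bit with any number of copies of $\Omega$.*

*Proof.* If $\overline\vartheta(W)<\gamma$, then (8) holds for large $M$. Take $\Lambda$ from Theorem 11 and put $T=Q_M\otimes\Lambda$. The inclusion $K_M\otimes\Lambda\subseteq T$ gives $K_M\xrightarrow{*}T$. Theorem 11, with $\Xi=\Omega^{\otimes N}$, excludes $K_M\xrightarrow{\Omega}T*W$. This proves the first item.

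The second follows from the first and from Theorem 10 with $d=h=k=\lfloor\sqrt\gamma\rfloor+2$.

For the third, take the trivial side channel $W=K_1$ and $M=2$. Condition (8) becomes $1+1/\gamma<2$, which always holds. The channel $Q_n\otimes\Lambda$ has the required properties. ∎

## V. Block coding

To dispense with the side channel, Alice must send the short message of Theorem 9 through the noisy channel itself. By Corollary 12, one use of that channel may carry nothing until the conversion has taken place. Several uses together avoid this difficulty.

**Theorem 13.** *Let $T\subseteq\mathcal L(B)$ be a nonzero trace-free graph, and let $\Omega\succ0$ have dimension at least two. For every integer $s\ge\max\{2,\|\Omega\|\|\Omega^{-1}\|\}$,*

$$K_2\xrightarrow{\Omega}T^{*(s\dim B)}.$$

*Proof.* We first reduce to a question about singular values. Suppose the nonzero singular values of some $X\in T^{*m}\otimes\mathcal L(C)$ are the eigenvalues of $\Xi\succ0$. Then $X=V_0\Xi V_1^\dagger$ for isometries $V_0,V_1$. Define an isometry by

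$$J(|i\rangle\otimes|\psi\rangle)=V_i|\psi\rangle\otimes|i\rangle,\qquad i=0,1.$$

Conjugation by $J$ sends $|0\rangle\langle1|\otimes\Xi$ to $X\otimes|0\rangle\langle1|$, and likewise for the adjoints. Hence $K_2\otimes\Xi\to T^{*m}$.

Call a list *realizable* if it is the list of nonzero singular values of such an $X$, for some $C$. Concatenations of realizable lists are realizable, by taking direct sums in $C$. It is enough to realize the spectrum of some $\Omega^{\otimes N}$ with $m\le s\dim B$, since surplus channel uses can be ignored.

Choose a nonzero Hermitian $\Delta\in T$. Write $\Delta=\sum_{i=1}^r\delta_iP_i$, with all $\delta_i\ne0$ and mutually orthogonal rank-one projectors $P_i$. As $\Delta$ is trace-free, $2\le r\le\dim B$. Put $m=rs$, and define

$$G=P_1\otimes\cdots\otimes P_r,\qquad F=\sum_{\sigma}\operatorname{sgn}(\sigma)\,P_{\sigma(1)}\otimes\cdots\otimes P_{\sigma(r)},$$

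where $\sigma$ runs over permutations of $\{1,\dots,r\}$.

Let $\pi:\mathcal L(B)\to\mathcal L(B)/T$ be the quotient map, so that $T^{*r}=\ker\pi^{\otimes r}$. The vectors $\pi(P_i)$ are linearly dependent, so their antisymmetrized product vanishes. Therefore $F\in T^{*r}$. For any complex numbers $z_1,\dots,z_s$ of modulus one, it follows that

$$\sum_{a=1}^{s}z_a\,G^{\otimes(a-1)}\otimes F\otimes G^{\otimes(s-a)}\ \in\ T^{*m}.$$

This operator is diagonal. Its entry at $G^{\otimes s}$ is $\sum_az_a$, whose modulus can be any number in $[0,s]$. It has exactly $L=s(r!-1)\ge2$ other nonzero entries, all of modulus one. After scaling, every list

$$(x,\underbrace{y,\dots,y}_{L}),\qquad y>0,\quad0\le x\le sy, \tag{9}$$

is realizable, with $x$ omitted when it is zero. Taking $x=0$ and $x=y$ gives constant lists of lengths $L$ and $L+1$. Concatenation gives constant lists of every length at least $L^2$.

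Now take $N=L^2+L$, and label an eigenbasis of $\Omega$ by the integers modulo its dimension. Group the strings of length $N$ by type, that is, by the number of occurrences of each letter. The eigenvalue of $\Omega^{\otimes N}$ is constant on each type. Every type other than those of the constant strings contains at least $N$ strings.

Group the constant string $jj\cdots j$ with $L$ of the strings obtained by changing one of its letters to $j+1$. Their eigenvalues form a list (9), by the assumption on $s$. Since $N\ge3$, different $j$ draw on different types. Each remaining type still contains at least $L^2$ strings, and so gives a realizable constant list. The whole spectrum of $\Omega^{\otimes N}$ is therefore realizable. ∎

**Theorem 14.** *Let $\Omega\succ0$ have finite gap $\gamma$, let $T\subseteq\mathcal L(B)$ be a trace-free graph, and put*

$$m_0=\dim B\cdot\big\lceil\|\Omega\|\|\Omega^{-1}\|\big\rceil\cdot\big\lceil\log(2\gamma+4)\big\rceil.$$

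*For every trace-free graph $S$ and every $m\ge1$,*

$$S\xrightarrow{*}T^{*m}\quad\Longrightarrow\quad S\xrightarrow{\Omega}T^{*(m+m_0)}.$$

*Proof.* If $T=0$, the hypothesis forces $S=0$ and the conclusion is immediate. Otherwise let $q=2\lfloor\gamma\rfloor+4$ and $b=\lceil\log(2\gamma+4)\rceil$. Since $\Omega$ is not a multiple of the identity, Theorem 13 applies with $s=\lceil\|\Omega\|\|\Omega^{-1}\|\rceil\ge2$. Using it $b$ times in parallel gives

$$K_q\to K_2^{*b}\xrightarrow{\Omega}T^{*m_0}.$$

Together with Theorem 10, this gives

$$S\xrightarrow{\Omega}T^{*m}*K_q\xrightarrow{\Omega}T^{*(m+m_0)}. \qquad ∎$$

For a classical channel with two inputs that cannot be confused, $K_2\to T$ holds without entanglement. In that case $\lceil\log(2\gamma+4)\rceil$ extra uses suffice.

The entanglement assisted zero-error classical capacity of $T$ is

$$\lim_{m\to\infty}\frac1m\log\max\{n:K_n\xrightarrow{*}T^{*m}\}.$$

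The quantum capacity is defined with $Q_n$ in place of $K_n$. If $S_a$ is the characteristic graph of $a$ parallel instances of a source, its entanglement assisted cost rate [1] is

$$\lim_{a\to\infty}\frac1a\min\{m:S_a\xrightarrow{*}T^{*m}\}.$$

**Corollary 15.** *Let $\Omega$ be any partially entangled pure state. For every finite-dimensional channel and source, these capacities and this cost rate are unchanged when $\xrightarrow{*}$ is replaced by $\xrightarrow{\Omega}$.*

*Proof.* The relation $\xrightarrow{\Omega}$ implies $\xrightarrow{*}$. Theorem 14 gives the reverse implication after $m_0$ extra channel uses. As $m_0$ depends only on $\Omega$ and $\dim B$, it does not affect any of the limits. ∎

Any rate strictly below capacity can be reached by repeating a single block code. The number of copies of $\Omega$ consumed is then linear in the number of channel uses.

## VI. Conclusion

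Entanglement assisted homomorphisms allow a new shared state for every problem. We have shown that, relative to copies of any partially entangled pure state, this freedom is worth a bounded amount of communication. In bits the amount is $\log\gamma$, up to an absolute additive constant. It disappears in capacities and cost rates. The maximally entangled states are the only entangled pure states for which no fixed side channel is sufficient. For their asymptotic capacity we have proved only positivity on every nonzero graph, in Theorem 13.

Several questions remain.

- What is the exact threshold in (1)? Is $K_q$ sufficient whenever $q>\gamma$, and $Q_d$ whenever $d^2>\gamma$? If so, one bit would be enough for every state with gap below two.

- How many copies does Theorem 9 need? We have not optimized $N$. There should be a tradeoff between the number of copies and the length of the message.

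- The channels in Theorem 11 are quantum. If $S$ and $T$ are required to derive from classical graphs, must the side channel still grow with $\gamma$?

- Which mixed states have a sufficient side channel? A mixed resource replaces $\mathbb C\Omega$ by a larger operator space, and it is not clear what should take the place of the gap.

## Appendix: Proof of Lemma 7

All error terms below are uniform in $s$. Write

$$x_s=\frac{\mu_{s+1}}{\mu_s}=\frac{g_1(n-s)}{g_0(s+1)}.$$

Since $\mu_s\ge n$ for $1\le s\le n-1$, every nonzero $\kappa_u$ is at least $n/\sum_te_t$. We prove (6) in three ranges.

*The middle range, $\sqrt n\le s\le n-\sqrt n$.* For $|j|\le\ell$ we have $x_{s+j}/x_s=1+O(n^{-1/2})$, and hence $\mu_{s+j}=(1+o(1))\mu_sx_s^j$. For large $n$, all the indices $s-t$ with $0\le t\le\ell$ lie between $1$ and $n-1-\ell$. Therefore

$$\kappa_{s-t}=(1+o(1))\,\frac{\mu_s\,x_s^{-t}}{\sum_{t'}e_{t'}x_s^{-t'}}.$$

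Multiplying by $e_t$ and summing over $t$ gives (6).

*The lower range, $1\le s\le\sqrt n$.* Here $x_j\to\infty$ uniformly for $0\le j\le\sqrt n+\ell$. The term $t=0$ dominates the sum defining $\kappa_u$, so

$$\kappa_u=(1+o(1))\,\mu_u/e_0\qquad(1\le u\le\sqrt n).$$

The term $t=0$ on the left of (6) is thus $(1+o(1))\mu_s$. Each other term is either zero or $O(\mu_{s-t})=o(\mu_s)$. This proves (6) in this range. Since $\mu_0=o(\mu_1)$, it also proves $\mu_0=o(\kappa_1)$.

*The upper range, $n-\sqrt n\le s\le n-1$.* Substitute $s\mapsto n-s$, $t\mapsto\ell-t$ and $u\mapsto n-\ell-u$, and interchange $g_0$ and $g_1$. This preserves the range of $u$ and reduces the claim to the lower range for the reversed pattern. It gives (6), and also $\mu_n=o(\kappa_{n-1-\ell})$. ∎
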